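# A Short Proof that Orthogonal Samples Have Low Local Discrepancy

Claude

*Autonomous unpublished manuscript*

## Abstract

Rowland et al. (2018) showed that orthogonal Monte Carlo samples from an isotropic distribution have a better concentrated local discrepancy than independent samples. We give a short, self-contained proof. The first sample interacts with all the others through a single angle, and the two events that matter confine this angle to opposite ends of its range. Computing the overlap of two intervals then yields both tail bounds and the strict variance inequality. We also find the exact cases in which the variance inequality is an equality.

## 1 Introduction and related work

Making samples mutually orthogonal is a standard way to reduce the error of a Monte Carlo estimator without biasing it (Yu et al., 2016). The main theorem of Rowland et al. (2018, Theorem 3.1) explains this gain through discrepancy. For one-dimensional projections of isotropic samples, the local discrepancy has smaller variance and a smaller exponential tail bound under orthogonal sampling than under independent sampling. Their argument expands a moment generating function into mixed moments, rewrites these using normalised Gaussian vectors, and splits into four sign cases. The key inequality is written out for two samples, and the general case is described as analogous.

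Another route goes through negative dependence. Lin et al. (2020) prove that the absolute values of the projections are negatively dependent, and deduce non-strict comparisons for functions that are monotone in the absolute value. Results of this kind are older in convex geometry (Ball and Perissinaki, 1998). The shortest argument we know, and the closest to ours, is that of Barthe et al. (2010, Proposition 2.10 and Theorem 2.11), which Perlman (2019, Proposition A.1) adapted to half-spaces. It splits a random vector into two blocks and a radial variable, all independent, and applies Chebyshev's correlation inequality. To reach the discrepancy theorem from there, one must pass from frames to Dirichlet vectors, average out signs and lengths, and apply a product inequality. Strictness then needs a separate argument.

Our contributions are as follows. Complete proofs are in the Appendix, and they rely on none of the results cited here.

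- We keep the block splitting of Barthe et al. (2010), in its simplest form of one sample against the rest, and replace the correlation inequality by an exact formula for the overlap of two intervals. Strictness is read off from the formula. No Gaussian or Dirichlet representation, moment expansion or theory of negative dependence is needed.

- We obtain a strict comparison for every strictly convex function of the local discrepancy. The variance and the two tails are special cases of this one statement.

- We correct the edge cases of the original theorem. Its strict variance inequality is false for a single sample and at the levels $u\in\{0,\frac12,1\}$. We prove it in every other case, and prove the tail bounds in all cases.

## 2 Orthogonal samples and antithetic couplings

Let $d\ge2$, let $\tau$ be an isotropic (orthogonally invariant) distribution on $\mathbb R^d$ with $\tau(\{0\})=0$, and let $\mathbf z\neq0$. The law $\lambda$ of $\mathbf g^\top\mathbf z$, for $\mathbf g\sim\tau$, is called *regular*. It is symmetric and its cdf $F_\lambda$ is continuous. The two non-degeneracy conditions say exactly that $F_\lambda(\mathbf g^\top \mathbf z)$ is uniform on $[0,1]$, which Rowland et al. (2018) also take for granted. Rescaling $\mathbf z$ does not change this variable, so we assume $\|\mathbf z\|=1$.

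**Definition 2.1 (Orthogonal samples).** Let $1\le s\le d$, and let $\mathbf v_1,\dots,\mathbf v_s$ be the first $s$ columns of a Haar-distributed orthogonal matrix. Equivalently, each $\mathbf v_i$ is a uniform unit vector orthogonal to its predecessors. Let $L_1,\dots,L_s$ be independent copies of $\|\mathbf g\|$, independent of the matrix. Put
$$\mathbf g_i=L_i\mathbf v_i,\qquad X_i=\mathbf g_i^\top\mathbf z,\qquad S_{\rm ort}=\{X_1,\dots,X_s\}.$$

The $X_i$ are exchangeable, each with law $\lambda$. For the rest of this section, fix $t>0$ such that $p=\mathbb P[X_1>t]>0$.

**Lemma 2.2 (One sample against the rest).** Let $2\le k\le s$ and $M=|\{2\le i\le k:X_i>t\}|$. For every integer $m\ge1$,
$$\mathbb P[X_1>t,\ M\ge m]\le p\,\mathbb P[M\ge m],$$
and the inequality is strict for $m=1$.

The idea is that $X_1$ scales with the cosine of the angle between $\mathbf z$ and the line through $\mathbf g_1$, whereas the other samples scale with its sine. One event therefore needs a small angle and the other a large one. With the remaining randomness fixed, the two events are antithetic in the sense of Hammersley and Morton (1956). Their overlap is the least that their probabilities allow, namely the lower bound of Fréchet (1951).

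**Proposition 2.3 (Convex comparison).** Let $N_k=|\{i\le k:X_i>t\}|$ and $Z_k\sim\mathrm{Bin}(k,p)$. For $2\le k\le s$ and every strictly convex $f:\mathbb R\to\mathbb R$,
$$\mathbb E[f(N_k)]<\mathbb E[f(Z_k)].$$

This follows by replacing the indicators with independent ones, one at a time. The device is standard, and Shao (2000) uses it for negatively associated variables. Both results are proved in Appendix Section 6.

## 3 Low discrepancy of orthogonal samples

Let $S_{\rm iid}$ consist of $s$ independent samples from $\lambda$. For $\bullet\in\{\mathrm{iid},\mathrm{ort}\}$, the local discrepancy at level $u\in[0,1]$ is
$$\Delta_\bullet=\mathrm{disr}_{F_\lambda(S_\bullet)}(u)=u-\frac{|\{X\in S_\bullet:F_\lambda(X)<u\}|}{s}.$$
Its optimised two-sided Chernoff bound is
$$C_\bullet(a)=\inf_{\theta>0}\mathbb E\big[e^{\theta(\Delta_\bullet-a)}\big]+\inf_{\theta>0}\mathbb E\big[e^{\theta(-\Delta_\bullet-a)}\big].$$

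**Theorem 3.1 (Local discrepancy).** Let $\lambda$ be regular, $1\le s\le d$ and $u\in[0,1]$.

(i) If $s\ge2$ and $u\notin\{0,\frac12,1\}$, then $\mathbb E[f(\Delta_{\rm ort})]<\mathbb E[f(\Delta_{\rm iid})]$ for every strictly convex $f$. In particular,
$$\mathrm{Var}(\Delta_{\rm ort})<\mathrm{Var}(\Delta_{\rm iid}),\qquad \mathbb E[e^{\theta\Delta_{\rm ort}}]<\mathbb E[e^{\theta\Delta_{\rm iid}}]\quad(\theta\ne0).$$

(ii) In the remaining cases, $\Delta_{\rm ort}$ and $\Delta_{\rm iid}$ have the same law.

(iii) In all cases, for every $a>0$,
$$\mathbb P[|\Delta_\bullet|>a]\le C_\bullet(a),\qquad C_{\rm ort}(a)\le C_{\rm iid}(a)\le2e^{-2sa^2}<2e^{-sa^2/8}.$$
In case (i), moreover, $C_{\rm ort}(a)<C_{\rm iid}(a)$ whenever $0<a<\max(u,1-u)$.

**Remark 3.2.** Theorem 3.1 of Rowland et al. (2018), with the correction that (ii) forces, follows on taking $p_{\rm iid}(a)=2e^{-sa^2/8}$ and $p_{\rm ort}=C_{\rm ort}$. Part (i) includes the strict moment generating function inequality of their Lemma 10.2. The last claim of (iii) shows that the improvement survives when the bound for independent samples is fully optimised. Its range covers every non-trivial $a$, since $|\Delta_\bullet|\le\max(u,1-u)$.

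Up to a reflection, $s\Delta_{\rm ort}$ is the centred count $N_s-sp$, so the theorem follows quickly from Proposition 2.3. The details are in Appendix Section 7.

## 4 Conclusion

The discrepancy advantage of orthogonal sampling reduces to an antithetic coupling in one angle. This gives a strict comparison for all strictly convex losses, in every dimension $d\ge2$ and for every distribution of positive lengths. The argument treats one level $u$ at a time, and we leave open whether a similar comparison holds for the star discrepancy.

## APPENDIX

## 5 A counterexample relating to Section 3

Like the original result, Theorem 3.1 compares bounds on tail probabilities. The probabilities themselves cannot be ordered for all $a$.

**Example 5.1.** Take $s=2$, $u=0.9$ and $a=0.2$, and choose $t$ with $F_\lambda(t)=0.9$. Almost surely, $|\Delta_\bullet|>a$ exactly when at least one sample exceeds $t$. This event has probability $0.2-\mathbb P[\text{both samples exceed }t]$, which by Lemma 2.2 is strictly larger for orthogonal samples.

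## 6 Proofs of results in Section 2

**Lemma 2.2 (restated).** For $M=|\{2\le i\le k:X_i>t\}|$ and $m\ge1$, we have $\mathbb P[X_1>t,\ M\ge m]\le p\,\mathbb P[M\ge m]$, strictly for $m=1$.

*Proof.* Let $\Theta$ be the angle between $\mathbf z$ and the line through $\mathbf v_1$. It lies in $(0,\pi/2)$ almost surely, and falls in each open subinterval with positive probability. Write
$$\mathbf z=\varepsilon\,\mathbf v_1\cos\Theta+\mathbf w\sin\Theta,$$
where $\varepsilon=\pm1$ and $\mathbf w$ is a unit vector in $\mathbf v_1^\perp$. With $V=\varepsilon L_1$ and $W_i=\mathbf g_i^\top\mathbf w$, we have
$$X_1=V\cos\Theta,\qquad X_i=W_i\sin\Theta\quad(2\le i\le k).\tag{1}$$

The variables $\Theta$, $V$ and $W=(W_2,\dots,W_k)$ are independent. Indeed, the symmetry $\mathbf v_1\mapsto-\mathbf v_1$ makes $\varepsilon$ independent of $\Theta$, and $L_1$ is independent of both. Given $\mathbf g_1$, the vectors $\mathbf g_2,\dots,\mathbf g_k$ form a uniformly oriented orthogonal family in $\mathbf v_1^\perp\cong\mathbb R^{d-1}$, with lengths $L_2,\dots,L_k$. The law of their projections on a unit vector of that space therefore does not depend on $\mathbf g_1$.

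Let $A=\{X_1>t\}$ and $B=\{M\ge m\}$. Put $\alpha=\mathbb P[A\mid V]$ and $\beta=\mathbb P[B\mid W]$. These are independent, so $\mathbb E[\alpha\beta]=\mathbb P[A]\,\mathbb P[B]$.

Now fix $V$ and $W$. By (1) and $t>0$, the angles for which $A$ occurs form an initial interval of $(0,\pi/2)$, and those for which $B$ occurs form a final interval; either may be empty. Two such intervals are disjoint or cover $(0,\pi/2)$. Hence
$$\mathbb P[A\cap B\mid V,W]=\max(0,\alpha+\beta-1).$$
Subtracting this from $\alpha\beta$ and taking expectations gives
$$\mathbb P[A]\,\mathbb P[B]-\mathbb P[A\cap B]=\mathbb E\big[\min\{\alpha\beta,\ (1-\alpha)(1-\beta)\}\big]\ge0.\tag{2}$$

We have $\alpha,\beta<1$, because $A$ fails for angles near $\pi/2$ and $B$ fails for angles near $0$. Thus (2) is positive whenever $\mathbb E[\alpha\beta]>0$. For $m=1$, $\mathbb E[\alpha\beta]\ge p^2>0$. $\square$

**Proposition 2.3 (restated).** For $2\le k\le s$ and strictly convex $f$, we have $\mathbb E[f(N_k)]<\mathbb E[f(Z_k)]$.

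*Proof.* Write $N_k=Y+M$, where $Y=\mathbb 1[X_1>t]$. The increment $D(m)=f(m+1)-f(m)$ is strictly increasing, so the coefficients of the indicators in
$$D(M)=D(0)+\sum_{m=1}^{k-1}\big(D(m)-D(m-1)\big)\,\mathbb 1[M\ge m]$$
are positive. Lemma 2.2 therefore gives $\mathbb E[YD(M)]<p\,\mathbb E[D(M)]$, and so
$$\mathbb E[f(N_k)]=\mathbb E[f(M)+YD(M)]<\mathbb E[\tilde f(M)],\qquad\text{where }\tilde f(x)=(1-p)f(x)+pf(x+1).$$
The function $\tilde f$ is strictly convex, and $M$ has the law of $N_{k-1}$ by exchangeability. By induction on $k$, starting from the fact that $N_1$ has the law of $Z_1$,
$$\mathbb E[\tilde f(M)]\le\mathbb E[\tilde f(Z_{k-1})]=\mathbb E[f(Z_k)].\qquad\square$$

## 7 Proofs of results in Section 3

*Proof of Theorem 3.1.* Each $F_\lambda(X_i)$ is uniform on $[0,1]$, so $\mathbb E[\Delta_\bullet]=0$.

(i) Negating all samples preserves their joint law under either scheme, and replaces each $F_\lambda(X_i)$ by $1-F_\lambda(X_i)$. Hence $\Delta_\bullet$ at level $u$ has the law of $-\Delta_\bullet$ at level $1-u$, and we may assume $\frac12<u<1$.

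Choose $t$ with $F_\lambda(t)=u$, so that $t>0$ and $p=1-u>0$. The events $\{F_\lambda(X_i)<u\}\subseteq\{X_i\le t\}$ both have probability $u$, so they agree almost surely. Thus $\Delta_{\rm ort}=N_s/s-p$ almost surely, and $\Delta_{\rm iid}$ has the law of $Z_s/s-p$. Apply Proposition 2.3 to $x\mapsto f(x/s-p)$. The two special cases are $f(x)=x^2$ and $f(x)=e^{\theta x}$.

(ii) For $s=1$ the schemes coincide. For $u\in\{0,1\}$ both discrepancies vanish almost surely. For $u=\frac12$ the discrepancy is almost surely determined by the signs of the samples. These are independent fair signs under both schemes, since negating any column preserves the law of a Haar matrix.

(iii) Markov's inequality gives $\mathbb P[|\Delta_\bullet|>a]\le C_\bullet(a)$, and parts (i) and (ii) give $C_{\rm ort}\le C_{\rm iid}$.

The bound on $C_{\rm iid}$ is the calculation of Hoeffding (1963). For $\xi\sim\mathrm{Bernoulli}(u)$, let $\psi(h)=\log\mathbb E[e^{h(\xi-u)}]$. Then $\psi(0)=\psi'(0)=0$ and $\psi''(h)=q(1-q)\le\frac14$, where $q=ue^h/(1-u+ue^h)$. So $\psi(h)\le h^2/8$, and $\mathbb E[e^{\pm\theta\Delta_{\rm iid}}]\le e^{\theta^2/(8s)}$. Taking $\theta=4sa$ gives $C_{\rm iid}(a)\le2e^{-2sa^2}$.

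Finally, suppose that we are in case (i) and $0<a<u$. The function $\theta\mapsto\mathbb E[e^{\theta(\Delta_{\rm iid}-a)}]$ has slope $-a$ at $0$, and it tends to infinity because $\mathbb P[\Delta_{\rm iid}=u]>0$. It therefore attains its infimum at some $\theta>0$, where its orthogonal counterpart is strictly smaller by (i). Hence $C_{\rm ort}(a)<C_{\rm iid}(a)$. If $0<a<1-u$, the same reasoning applies to $-\Delta_{\rm iid}$, which equals $1-u$ with positive probability. $\square$
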